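\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\bibpunct{(}{)}{;}{a}{}{,}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\bf Elementary Asymptotics for Hit Enrichment Curves, with Applications to Comparing Ranking Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hit enrichment curve records the share of active compounds found when only the top-ranked fraction of a library is tested. Ash and Hughes-Oliver showed that the difference between the estimated curves of two correlated ranking algorithms is asymptotically normal at a fixed testing fraction, and they found its variance. Their proof relies on empirical process theory and the functional delta method. We give a short, self-contained proof from Markov's inequality and the classical central limit theorem. Estimating the score threshold changes the testing decision for only about $\sqrt n$ of the $n$ compounds, and one conditional mean and variance calculation shows how many of these are active. The proof needs weaker assumptions than the original, and it also gives the joint limits used for confidence bands.
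\end{abstract}

\noindent{\it Keywords:} Virtual Screening; Recall; Lift Curve; Sample Quantile; Concomitant; Central Limit Theorem

\section{Introduction}\label{sec:intro}

A ranking algorithm is useful when the items it places first are the ones worth finding. In virtual screening the items are ligands, the ones worth finding are the biologically active ones, and only a fraction of the library can be tested. Recall is the share of all active ligands that fall in the tested set. Plotting recall against the testing fraction gives the hit enrichment curve.

When two algorithms rank the same library, how large a difference in recall can arise by chance? Two kinds of dependence affect the answer. Each algorithm's threshold is a sample quantile, so its testing decisions depend on one another. The two algorithms also score the same ligands, so their recalls are correlated. \citet{JZ} dealt with the first kind by empirical process theory and the functional delta method. Building on their work, \citet[Theorem 1]{AH} dealt with both, and obtained the limit theorem behind the EmProc tests and confidence intervals.

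This paper proves that theorem, including its variance formula, from first principles. We count the ligands whose testing decision changes when the threshold is estimated, and we condition on the scores to see how many of them are active. The conditioning is an idea of \citet{Bhat}. Applying it only to these few ligands is what keeps the proof short, because a second moment bound is all that they require.

Section~\ref{sec:setup} sets out the notation and assumptions. Section~\ref{sec:compare} states the theorem and outlines the argument. Section~\ref{sec:bands} gives the joint version needed for confidence bands, and Section~\ref{sec:example} checks the variance in a model outside the original assumptions. Section~\ref{sec:discuss} compares the argument with earlier ones. The complete proof is in the Appendix.

\section{Recall of a Ranking Algorithm}\label{sec:setup}

We keep the notation of \citet{AH}. A ligand has a score $S$ and an activity indicator $X$. The events $X=1$ and $X=0$ are written $+$ and $-$, and $\pi_+=P(+)$. Let $F$ be the distribution function of $S$. For a testing fraction $r\in(0,1)$, the population threshold $t_r$ and recall $\theta_r$ satisfy
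\[
P(S>t_r)=r,\qquad \theta_r=P(S>t_r\mid +).
\]
Given independent copies $(X_i,S_i)$, $i=1,\dots,n$, let $\hat F$ be the empirical distribution function of the scores and let $n^+=\sum_i X_i$. The estimators are
\[
\hat t_r=\min\{s:\hat F(s)\ge 1-r\},\qquad
\widehat\theta_r=\frac1{n^+}\sum_{i=1}^n X_i\,I(S_i>\hat t_r),
\]
with $\widehat\theta_r=0$ if $n^+=0$. The original theorem has two assumptions.

\medskip
\noindent\textbf{Condition 1:} $\pi_+>0$.

\noindent\textbf{Condition 2:} Near $t_r$, the score has positive, continuously differentiable densities $f_+$ and $f_-$ in the two activity classes.

\medskip
\noindent We use only the following consequence of Condition 2.

\medskip
\noindent\textbf{Condition 2$'$:} Near $t_r$, the function $F$ is continuous and strictly increasing. Some version of $\lambda(s)=P(+\mid S=s)$ is continuous at $t_r$.

\medskip
\noindent Indeed, under Condition 2 the density $f=\pi_+f_++(1-\pi_+)f_-$ is positive and continuous near $t_r$, and there we may take $\lambda=\pi_+f_+/f$. The activity rate at the threshold is $\Lambda_r=\lambda(t_r)\in[0,1]$.

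\section{Compare Recall from Two Algorithms}\label{sec:compare}

Now let $(X_i,S_{1i},S_{2i})$, $i=1,\dots,n$, be independent and identically distributed, with $S_{ji}$ the score that algorithm $j$ gives to ligand $i$. A subscript $j$ marks the quantities of Section~\ref{sec:setup} for algorithm $j$. The two scores of a ligand may depend on each other in any way.

\subsection{EmProc: The limit theorem}

\noindent\textbf{Theorem 1} \citep{AH}\textbf{:} Fix $r\in(0,1)$. Suppose that Condition 1 holds and that both algorithms satisfy Condition 2. Then, as $n\to\infty$,
\[
\sqrt n\Bigl\{(\widehat\theta_{1r}-\widehat\theta_{2r})-(\theta_{1r}-\theta_{2r})\Bigr\}
\xrightarrow{d}N(0,\;V_{11}+V_{22}-2V_{12}),
\]
where
\begin{align}
V_{jj}&=\frac{\theta_{jr}(1-\theta_{jr})(1-2\Lambda_{jr})}{\pi_+}
+\frac{r(1-r)\Lambda_{jr}^2}{\pi_+^2},\qquad j=1,2,\label{eq:var}\\
V_{12}&=\frac{(\theta_{12\cdot r}-\theta_{1r}\theta_{2r})(1-\Lambda_{1r}-\Lambda_{2r})}{\pi_+}
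+\frac{(\gamma_{12\cdot r}-r^2)\Lambda_{1r}\Lambda_{2r}}{\pi_+^2},\label{eq:cov}
\end{align}
with $\gamma_{12\cdot r}=P(S_1>t_{1r},S_2>t_{2r})$ and $\theta_{12\cdot r}=P(S_1>t_{1r},S_2>t_{2r}\mid+)$.

\medskip
The Appendix proves this with Condition 2$'$ in place of Condition 2. The quantities $V_{jj}/n$ and $V_{12}/n$ are the $Var_{JZ}$ and $Cov_{\rm EmProc}$ of \citet{AH} with the brackets multiplied out, so that (\ref{eq:cov}) is also defined when $\theta_{12\cdot r}=\theta_{1r}\theta_{2r}$. A normal law with variance zero is read as a point mass.

\subsection{Switched ligands: Outline of the argument}

Consider one algorithm. Call a ligand \emph{switched} if its score exceeds exactly one of $t_r$ and $\hat t_r$. The population threshold selects a binomial number $N$ of ligands, while the sample threshold selects $\lfloor nr\rfloor$. One selected set contains the other, so $|\lfloor nr\rfloor-N|$ ligands are switched, a number of order $\sqrt n$.

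All switched ligands have scores close to $t_r$. Given the scores, they are therefore active independently, each with probability close to $\Lambda_r$. Estimating the threshold thus changes the number of hits by $\Lambda_r(nr-N)+o_p(\sqrt n)$. Since $N$ is a sum of independent terms, the ordinary central limit theorem now applies.

\section{Joint Limits for Confidence Bands}\label{sec:bands}

The bands of \citet[Section 4]{AH} require joint normality over a finite grid of testing fractions, for one algorithm or for two. A single statement covers both cases. Let $a=1,\dots,m$ index pairs consisting of a score $S_a$ and a testing fraction $r_a\in(0,1)$. Write $t_a$, $\theta_a$, $\widehat\theta_a$ and $\Lambda_a$ for the associated quantities.

\medskip
\noindent\textbf{Corollary 1:} If Condition 1 holds and every pair satisfies Condition 2$'$, then $\sqrt n(\widehat\theta_a-\theta_a)_{a=1}^m\xrightarrow{d}N(\bm 0,\bm V)$, where
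\begin{equation}\label{eq:joint}
V_{ab}=\frac{(\theta_{ab}-\theta_a\theta_b)(1-\Lambda_a-\Lambda_b)}{\pi_+}
+\frac{(\gamma_{ab}-r_ar_b)\Lambda_a\Lambda_b}{\pi_+^2},
\end{equation}
with $\gamma_{ab}=P(S_a>t_a,S_b>t_b)$ and $\theta_{ab}=P(S_a>t_a,S_b>t_b\mid+)$.

\medskip
For a single algorithm and $r_a\le r_b$, we have $\theta_{ab}=\theta_a$ and $\gamma_{ab}=r_a$, which gives their equation (6). For two different algorithms, (\ref{eq:joint}) gives their equation (8).

\section{Revisit a Simulation Model}\label{sec:example}

Case 5 in the band simulations of \citet{AH} has inactive scores uniform on $(0,0.75)$ and active scores uniform on $(0.25,1)$. For $r<\pi_+/3$ the threshold exceeds $0.75$, so $f_-$ vanishes near it and Condition 2 fails. Condition 2$'$ still holds, with $\Lambda_r=1$ and $\theta_r=r/\pi_+$. Formula (\ref{eq:var}) gives the limiting variance
\[
-\frac{\theta_r(1-\theta_r)}{\pi_+}+\frac{r(1-r)}{\pi_+^2}=\frac{\theta_r^2(1-\pi_+)}{\pi_+}.
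\]
This can be checked directly. With probability tending to one every tested ligand is active, so $\widehat\theta_r=\lfloor nr\rfloor/n^+$. The ordinary delta method applied to $n^+/n$ gives the same variance.

\section{Discussion}\label{sec:discuss}

The linear approximation to recall that we derive is known. Up to centering, its summand is the influence function of \citet{JZ}. \citet{CV} state an expansion with the same form of leading term for the number of ranking errors, which they treat as a signed rank statistic, and they attribute it to Koul. A corresponding threshold correction appears in the functional limit theorem of \citet{LI} for treatment effects sorted by one score. Our contribution is the derivation, which can be compared with three existing routes.

The first is that of \citet{AH}. It takes Hadamard differentiability, the influence function and the variance (\ref{eq:var}) from \citet{JZ}, and so depends on weak convergence of empirical processes and on the functional delta method. The covariance is then found by decomposing over activity classes, which introduces three parameters for the inactive class that later cancel. Our proof uses none of these results or parameters, and one identity gives both the variance and the covariance.

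The second is the usual route for statistics with an estimated quantile. One linearizes $\hat t_r$ as in \citet{Bahadur} or \citet{Ghosh}, controls the empirical distribution of the active scores uniformly near $t_r$, and applies a Taylor expansion. Counting the switched ligands removes all three steps. We do not even need a rate of convergence for $\hat t_r$, and under Condition 2$'$ the usual rate can fail. For example, replacing $S$ by $(S-t_r)^{1/3}$ in a model satisfying Condition 2 preserves Condition 2$'$ and the estimated recall, but slows the threshold estimator to the rate $n^{-1/6}$.

The third route, through concomitants of order statistics, is the closest to ours. The conditional independence that we use is Lemma 1 of \citet{Bhat}. Following \citet{Yang}, \citet[Theorem 2.6]{GZ} apply it to the whole statistic for a single ranking. They then need a conditional Lindeberg theorem for the noise, a central limit theorem for $L$-statistics for the conditional mean, and a result that joins the two limits. They use a conditional Markov inequality, as we do, but to prove consistency. \citet{GSZ} develop large-sample theory for tail averages of concomitants; we have not compared their proof with ours. Passing from a sample quantile to a population quantile through a binomial count is also a familiar device for trimmed means; see, for example, \citet{GH}.

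We use conditioning only to bound a remainder, so no conditional limit theorem is needed. For the same reason a second algorithm adds no difficulty. Each remainder is bounded by conditioning on that algorithm's own scores, and the dependence between algorithms enters only through the covariance of two bounded random variables. As in the original theorem, $r$ and $\pi_+$ stay fixed as $n$ grows.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}\\[1ex]
{\bf Appendix: Proof of Theorem 1}
\end{center}

Assume Conditions 1 and 2$'$, and let $n\ge2$. Until Step 3 we work with one algorithm and drop the subscripts $j$ and $r$. Put
\[
A_i=I(S_i>t),\qquad \hat A_i=I(S_i>\hat t),\qquad D_i=\hat A_i-A_i,
\]
\[
Y_i=X_i(A_i-\theta)-\Lambda(A_i-r),\qquad R=\sum_i(X_i-\Lambda)D_i .
\]
Since $n^+(\widehat\theta-\theta)=\sum_iX_i(\hat A_i-\theta)$, we have the exact identity
\begin{equation}\label{eq:identity}
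n^+(\widehat\theta-\theta)=\sum_iY_i+R+\Lambda\Bigl(\sum_i\hat A_i-nr\Bigr).
\end{equation}

\medskip
\noindent\emph{Step 1: Count the switched ligands.}
Fix $\varepsilon>0$. Choose an interval $J=[t-\delta,t+\delta]$, with $\delta>0$, that lies in the open neighborhood of Condition 2$'$ and on which $|\lambda-\Lambda|\le\varepsilon$. Let $G$ be the event $\{\hat t\in J\}$. We have $F(t-\delta)<1-r<F(t+\delta)$. By the law of large numbers, $\hat F$ satisfies the same two inequalities with probability tending to one, so $P(G)\to1$.

The threshold $\hat t$ is the $\lceil n(1-r)\rceil$th smallest score, and almost surely no two scores in $J$ are equal. Hence $\sum_i\hat A_i=\lfloor nr\rfloor$ almost surely on $G$. In particular, the last term of (\ref{eq:identity}) is at most one in absolute value there.

Let $M=\sum_i|D_i|$. The nonzero $D_i$ all have the sign of $t-\hat t$, so on $G$ we have $M=|\sum_iD_i|=|\lfloor nr\rfloor-\sum_iA_i|$. Because $\sum_iA_i$ is binomial$(n,r)$,
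\begin{equation}\label{eq:count}
E\{M^2I(G)\}\le nr(1-r)+1\le n,\qquad\text{and so}\qquad E\{M\,I(G)\}\le\sqrt n .
\end{equation}

\medskip
\noindent\emph{Step 2: Condition on the scores.}
The vector $\bm S=(S_1,\dots,S_n)$ determines $G$ and every $D_i$. Since the pairs $(X_i,S_i)$ are independent, the $X_i$ are independent Bernoulli$(\lambda(S_i))$ variables given $\bm S$. On $G$, $D_i\ne0$ implies $S_i\in J$, and therefore
\[
|E(R\mid\bm S)|=\Bigl|\sum_i\{\lambda(S_i)-\Lambda\}D_i\Bigr|\le\varepsilon M,
\qquad
\Var(R\mid\bm S)\le\sum_iD_i^2=M .
\]
With (\ref{eq:count}) this gives $E\{R^2I(G)\}\le\varepsilon^2n+\sqrt n$. By Markov's inequality, for every $\eta>0$,
\[
P(|R|>\eta\sqrt n)\le P(G^c)+\frac{\varepsilon^2+n^{-1/2}}{\eta^2}.
\]
Letting $n\to\infty$ and then $\varepsilon\to0$ shows that $R=o_p(\sqrt n)$.

\medskip
\noindent\emph{Step 3: Apply the central limit theorem.}
Restore the subscript $j$. By Steps 1 and 2, identity (\ref{eq:identity}) becomes
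\begin{equation}\label{eq:linear}
\frac{n^+}{n}\,\sqrt n(\widehat\theta_j-\theta_j)=\frac1{\sqrt n}\sum_{i=1}^nY_{ji}+o_p(1),\qquad j=1,2 .
\end{equation}
The vectors $(Y_{1i},Y_{2i})$ are independent, identically distributed and bounded. They have mean zero, because $E(A_{ji}\mid X_i=1)=\theta_j$ and $E(A_{ji})=r$. Also $n^+/n\to\pi_+>0$ in probability. By the central limit theorem and Slutsky's lemma, $\sqrt n(\widehat\theta_1-\theta_1,\widehat\theta_2-\theta_2)$ has a centered normal limit with covariances $V_{jk}=E(Y_{ji}Y_{ki})/\pi_+^2$. The difference of its coordinates therefore converges in distribution to $N(0,V_{11}+V_{22}-2V_{12})$.

\medskip
\noindent\emph{Step 4: Compute the covariances.}
Drop the ligand index $i$. Since $A_j-\theta_j$ has mean zero given $+$, we have
\[
E\{X(A_j-\theta_j)(A_k-c)\}=\pi_+\Cov(A_j,A_k\mid+)\qquad\text{for every constant }c .
\]
As $X^2=X$, three of the four terms in the product $Y_jY_k$ have this form (one with $j$ and $k$ exchanged), with coefficients $1$, $-\Lambda_k$ and $-\Lambda_j$. The fourth term is $\Lambda_j\Lambda_k(A_j-r)(A_k-r)$. Thus
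\begin{equation}\label{eq:moment}
\pi_+^2V_{jk}=(1-\Lambda_j-\Lambda_k)\,\pi_+\Cov(A_j,A_k\mid+)+\Lambda_j\Lambda_k\Cov(A_j,A_k).
\end{equation}
For $j=k$ the two covariances are $\theta_{jr}(1-\theta_{jr})$ and $r(1-r)$, which gives (\ref{eq:var}). For $j\ne k$ they are $\theta_{12\cdot r}-\theta_{1r}\theta_{2r}$ and $\gamma_{12\cdot r}-r^2$, which gives (\ref{eq:cov}). \hfill$\square$

\bigskip
\noindent\textbf{Proof of Corollary 1.}
Steps 1 and 2 concern one score and one testing fraction, so (\ref{eq:linear}) holds for each pair $a$, with $A_a=I(S_a>t_a)$ and $Y_a=X(A_a-\theta_a)-\Lambda_a(A_a-r_a)$. Step 3 applies to the vector $(Y_1,\dots,Y_m)$. Step 4 again gives (\ref{eq:moment}), now with $\Cov(A_a,A_b\mid+)=\theta_{ab}-\theta_a\theta_b$ and $\Cov(A_a,A_b)=\gamma_{ab}-r_ar_b$. \hfill$\square$

\end{document}
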